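\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\probe}{\ensuremath{\mathtt{Probe}}}
\newcommand{\sample}{\ensuremath{\mathtt{SampleEdges}}}
\newcommand{\sparsify}{\ensuremath{\mathtt{PathSparsify}}}
\newcommand{\Gtil}{\widetilde{G}}
\newcommand{\wtil}{\tilde{w}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pleq}{\preccurlyeq}
\newcommand{\expec}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\prob}[1]{\Pr\left[#1\right]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\algbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Spectral Sparsification by Random Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
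\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Spielman and Teng that
spectral sparsifiers of nearly-linear size can be computed in nearly-linear
time. The only graph algorithm it needs is Dijkstra's. We give the edges random
lengths, compute the distance of every vertex from a random set of vertices, and
score each edge by its weight times the difference between the distances of its
endpoints. One round of sampling according to averaged scores produces the
sparsifier.

For an undirected graph with $n$ vertices, $m$ edges and arbitrary positive
weights, and for $0<\epsilon\le 1$ and $0<p<1/2$, the output has
$O(\epsilon^{-2}n\log n\log(n/p))$ edges and is a $(1+\epsilon)$-spectral
approximation with probability at least $1-p$. With unit-cost arithmetic, the
expected running time is $O(m\log^{2}n\log(n/p))$, independently of $\epsilon$
and of the weights.
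\end{abstract}

\section{Introduction}

A sparsifier of a graph is a graph with few edges that can stand in for it.
What it must preserve depends on how it will be used. The sparsifiers of
Bencz\'ur and Karger~\cite{BK} approximately preserve the weight of every cut.
Spielman and Teng~\cite{ST} asked for more. For a weighted graph $G=(V,E,w)$,
they considered the Laplacian quadratic form
\[
  x^{T}L_{G}x=\sum_{e=(u,v)\in E}w_{e}\,(x(u)-x(v))^{2},
\]
and called $\Gtil$ a \emph{$\sigma$-approximation} of $G$ if
\[
  \sigma^{-1}\,x^{T}L_{G}x\le x^{T}L_{\Gtil}x\le\sigma\,x^{T}L_{G}x
  \qquad\text{for all $x\in\mathbb{R}^{V}$.}
\]
Their main theorem~\cite[Theorem~10.5]{ST} concerns a weighted graph with $n$
vertices and $m$ edges, and parameters $\epsilon\in(1/n,1/3)$ and
$p\in(0,1/2)$. In expected time $O(m\log(1/p)\log^{17}n)$, it produces a
reweighted subgraph that, with probability at least $1-p$, is a
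$(1+\epsilon)$-approximation with $O(\epsilon^{-2}n\log^{33}(n/p))$ edges.

We give a new proof of this theorem. For all positive weights, all
$\epsilon\in(0,1]$ and all $p\in(0,1/2)$, Theorem~\ref{thm:main} obtains the
same guarantee with
\[
  O(\epsilon^{-2}n\log n\log(n/p))\ \text{edges}
  \qquad\text{in expected time}\qquad
  O(m\log^{2}n\log(n/p)),
\]
counting arithmetic operations at unit cost. It also gives the bound on the
blow-up of vertices for which Spielman and Teng designed a second
algorithm~\cite[Theorem~10.7]{ST}.

The proof rests on one random experiment. Give each edge $e$ a length drawn
uniformly from $(0,1/w_{e}]$. Choose a random set $S$ of vertices, giving size
$k$ probability proportional to $1/k$. Assign to the edge $e=(u,v)$ the score
\begin{equation}\label{eqn:score}
  g_{e}=w_{e}\,\bigl|\dist(u,S)-\dist(v,S)\bigr| .
\end{equation}
The expected score of an edge is at most the probability that it lies in the
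shortest-path forest, so the expected scores sum to less than $n$. On the other
hand, the expected score of $e$ is $\Omega(w_{e}R_{e}/\log n)$, where $R_{e}$ is
its effective resistance. These two properties are what one needs in order to
sparsify by sampling.

\section{The Bigger Picture}

The proof in~\cite{ST} uses a local partitioning algorithm to cut a graph into
pieces that lie inside subgraphs of high conductance. It samples the pieces,
recurses on the edges between them, and treats weights by binary expansion and
contraction. Spielman and Srivastava~\cite{SS} showed that it suffices to sample
edges once, in proportion to $w_{e}R_{e}$, and Koutis, Miller and
Peng~\cite{KMP} observed that upper bounds on these numbers will do. This gives
a short proof that sparsifiers exist. The remaining difficulty is to compute
good upper bounds quickly. In~\cite{SS} this is done with a random projection
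and a nearly-linear time Laplacian solver. Even a simple solver, such as that of
Kyng and Sachdeva~\cite{KS}, takes a substantial argument to analyze.

The simplest earlier proofs that we know avoid solvers, and they follow two
lines. Koutis~\cite{Koutis} sets aside a bundle of edge-disjoint spanners,
computed by the algorithm of Baswana and Sen~\cite{BS}, samples the other edges
uniformly, and iterates. Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS} refined
this method, using matrix martingales, to obtain
$O(\epsilon^{-2}n\log^{2}n\log\log n)$ edges. Both running times contain a
factor $\epsilon^{-2}$, which that of~\cite{ST} does not.

The second line is the closest to ours. Kapralov and Panigrahy~\cite{KP} bound
$R_{e}$ in terms of its \emph{robust connectivity}, the sampling rate at which
the endpoints of $e$ become close in a random subgraph. They estimate this rate
with distance oracles. Baumann and Z\"ocklein~\cite{BZ} recently replaced the
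oracles by low-diameter decompositions, obtaining
$O(\epsilon^{-2}n\log^{3}n)$ edges by a parallel algorithm with work
$O(m\log n\log(nW))$, where $W$ is the largest weight. Their proof combines two
lemmas of~\cite{KP}, an algorithm for low-diameter decompositions, a test that
compares a robust connectivity with a given rate, and a search over rates.

In the present proof, formula~\eqref{eqn:score} and the elementary arguments of
Section~\ref{sec:paths} take the place of all these components. There is no
spanner, oracle or decomposition to construct, no sequence of intermediate
sparsifiers, and no search over rates. The weights enter the graph algorithm
only as lengths, so their range needs no separate treatment. Like the earlier
proofs, ours needs a concentration inequality for random matrices, and we prove
the one we use.

Several of the ideas are borrowed. Lyons, Pemantle and Peres~\cite{LPP} proved
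that, under independent exponential lengths of mean $1/w_{e}$, the expected
distance between two vertices is at least their effective resistance.
Lemma~\ref{lem:far} is a constant-probability variant of their inequality.
Detecting a distance by measuring distances to random sets of all sizes is the
method of Bourgain's embedding~\cite{Bourgain,LLR}. Lemma~\ref{lem:total} is a
relative of the familiar fact that, under exponential lengths, Dijkstra's
algorithm reaches new vertices at a rate equal to the weight of the current
boundary (see, for example,~\cite{Janson}). The material in
Section~\ref{sec:sampling} is standard. Our contribution is the
score~\eqref{eqn:score}, which to our knowledge has not been used for
sparsification, and the proof that results from it.

\section{Outline}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:examples}
gives two examples that explain the random choices in~\eqref{eqn:score}. The
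proof has two parts. Section~\ref{sec:sampling} shows that upper bounds on the
numbers $w_{e}R_{e}$ suffice for sampling, and Section~\ref{sec:paths} proves the
two properties of the scores. We combine them in Section~\ref{sec:main}, and
close with remarks on precision and on stronger results in
Section~\ref{sec:final}.

\section{Background and Notation}\label{sec:background}

Graphs are undirected, have positive weights, and have no loops or parallel
edges. Unless we say otherwise, $G$ is connected and $n\ge2$. We write $d_{v}$
for the number of edges at $v$, and $H_{n}=1+1/2+\dots+1/n$. For symmetric
matrices, $A\pleq B$ means that $B-A$ is positive semidefinite.

For an edge $e=(u,v)$, let $b_{e}$ be the vector that is $1$ at $u$, $-1$ at $v$
and $0$ elsewhere, so that $L=L_{G}=\sum_{e}w_{e}b_{e}b_{e}^{T}$. The matrix $L$
is positive definite on the space $\mathbf{1}^{\perp}$ of vectors whose entries
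sum to zero, and we take $L^{-1}$ and $L^{-1/2}$ on that space. The
\emph{effective resistance} and the \emph{leverage} of $e$ are the positive
numbers
\[
  R_{e}=b_{e}^{T}L^{-1}b_{e}
  \qquad\text{and}\qquad
  \tau_{e}=w_{e}R_{e}.
\]
By this definition, the vector $x=L^{-1}b_{e}$ satisfies
\begin{equation}\label{eqn:voltage}
  x(u)-x(v)=x^{T}Lx=R_{e}.
\end{equation}

Let $\Gtil$ be a reweighted subgraph of $G$ with weights $\wtil$, where
$\wtil_{e}=0$ if $e$ is absent. As in~\cite{ST}, the \emph{blow-up} of a
non-isolated vertex $v$ is $d_{v}^{-1}\sum_{e\ni v}\wtil_{e}/w_{e}$.

We charge unit time for an arithmetic operation or comparison on real numbers,
and for drawing a uniform random number. Given positive edge lengths and a
non-empty set $S\subseteq V$, Dijkstra's algorithm with a binary heap computes
$\dist(v,S)$ for all $v$ in time $O(m\log n)$. It also finds a
\emph{shortest-path forest}: a set of $n-|S|$ edges that contains a shortest
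path from $S$ to every vertex.

\section{Two Examples}\label{sec:examples}

These examples are motivation only, and are not used later.

\subsection{Example 1: Why the lengths are random}

Let $G$ be the complete graph with unit weights, in which every leverage is
$2/n$. If each edge had length exactly $1$, then every edge leaving $S$ would
have score $1$. The scores would sum to $|S|(n-|S|)$, which can be quadratic in
$n$. The trouble is that many edges tie for a place in the shortest-path forest.
Random lengths break the ties.

\subsection{Example 2: Why the size of $S$ is random}

Join a hub to each of two vertices $u$ and $v$ by a path of $j$ edges of weight
$j$, and close the cycle with an edge $e=(u,v)$ of weight $1$. Then
$\tau_{e}=2/3$. Let $G$ consist of many such cycles that share only the hub. If
$S$ misses the cycle containing $e$, then $g_{e}$ is at most the absolute
difference between the random lengths of the two paths, whose expectation is at
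most $1/\sqrt{6j}$. The score is also small if $S$ has points very near both $u$
and $v$. The useful sets have about one point in each cycle. As the right size
depends on the graph, we give every size a chance.

\section{Sampling Edges}\label{sec:sampling}

In this section we analyze the sampling procedure of~\cite{SS,KMP}. It takes as
input a positive number $t_{e}$ for each edge.

\begin{theorem}[Sampling]\label{thm:sample}
Let $\epsilon\in(0,1]$ and $p\in(0,1)$, let $t_{e}>0$ for all $e\in E$, and let
$T=\sum_{e}t_{e}$. Let $\Gtil=\sample(G,t,\epsilon,p)$. Then
\begin{itemize}
\item[(S.1)] $\Gtil$ is a reweighted subgraph of $G$ with at most
  $\lceil16\,T\epsilon^{-2}\ln(4n/p)\rceil$ edges, and
\item[(S.2)] if $t_{e}\ge\max(\tau_{e},1/d_{u},1/d_{v})$ for every edge
  $e=(u,v)$, then with probability at least $1-p$, $\Gtil$ is a
  $(1+\epsilon)$-approximation of $G$ in which every vertex has blow-up at
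  most $2$.
\end{itemize}
The running time is $O(m\log n)$.
\end{theorem}

\algbox{
$\Gtil=\sample(G,t,\epsilon,p)$
\begin{enumerate}
\item Set $T=\sum_{e}t_{e}$ and $q=\lceil16\,T\epsilon^{-2}\ln(4n/p)\rceil$.
  If $q\ge m$, return $G$.
\item Draw $q$ edges independently, choosing $e$ with probability $t_{e}/T$ in
  each draw.
\item Start from the empty graph on $V$. Each time $e$ is drawn, add
  $w_{e}T/(q\,t_{e})$ to its weight. Return the resulting graph.
\end{enumerate}
}

We use the following Chernoff bound, which goes back to
Rudelson~\cite{Rudelson} and to Ahlswede and Winter~\cite{AW}, whose argument we
follow. Its case $D=1$ is the usual bound for random variables in $[0,1]$.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $X_{1},\dots,X_{q}$ be independent, identically distributed, positive
semidefinite $D\times D$ matrices, each of rank at most $1$ and trace at most
$1$. Let $Y=\sum_{i}X_{i}$, and suppose that $\expec{Y}=\mu I$. Then for
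$\delta\in(0,1]$,
\[
  \prob{(1-\delta)\mu I\pleq Y\pleq(1+\delta)\mu I}
  \ge1-2D\,\ee^{-\delta^{2}\mu/4}.
\]
\end{lemma}

The argument needs only the rank-one case of the Golden--Thompson
inequality~\cite{Golden,Thompson}, which can be checked directly.

\begin{claim}\label{clm:gt}
For every symmetric matrix $A$, unit vector $a$ and real number $y$,
\[
  \Tr\ee^{A+yaa^{T}}\le\Tr\ee^{A}+(\ee^{y}-1)\,a^{T}\ee^{A}a .
\]
\end{claim}

\begin{proof}
Let $M=A+yaa^{T}$ and $f(y)=\Tr\ee^{M}$. The formula for the derivative of a
matrix exponential,
$\frac{d}{dy}\ee^{M}=\int_{0}^{1}\ee^{sM}aa^{T}\ee^{(1-s)M}\,ds$, gives
\[
  f'(y)=a^{T}\ee^{M}a
  \qquad\text{and}\qquad
  f''(y)=\int_{0}^{1}(a^{T}\ee^{sM}a)\,(a^{T}\ee^{(1-s)M}a)\,ds .
\]
Jensen's inequality, applied in an eigenbasis of $M$, shows that
$a^{T}\ee^{sM}a\le(a^{T}\ee^{M}a)^{s}$ for $s\in[0,1]$. So $f''\le f'$, and
$\ee^{-y}f'(y)$ is non-increasing. The function $f(y)-(\ee^{y}-1)f'(0)$ has
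derivative $\ee^{y}\bigl(\ee^{-y}f'(y)-f'(0)\bigr)$, and is therefore largest at
$y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Let $|\theta|\le1$, and write $X_{i}=c\,aa^{T}$ with $a$ a unit vector and
$c\in[0,1]$. As $\ee^{\theta c}-1\le\theta c+\theta^{2}c^{2}\le(\theta+\theta^{2})c$,
Claim~\ref{clm:gt} gives, for every fixed symmetric $A$,
\[
  \expec{\Tr\ee^{A+\theta X_{i}}}
  \le\Tr\ee^{A}+(\theta+\theta^{2})\Tr\left(\ee^{A}\,\expec{X_{i}}\right)
  \le\ee^{(\theta+\theta^{2})\mu/q}\,\Tr\ee^{A},
\]
where we used $\expec{X_{i}}=(\mu/q)I$. Applying this to one summand at a time,
we obtain $\expec{\Tr\ee^{\theta Y}}\le D\,\ee^{(\theta+\theta^{2})\mu}$. An
eigenvalue of $Y$ above $(1+\delta)\mu$ forces
$\Tr\ee^{\theta Y}\ge\ee^{\theta\mu+\delta^{2}\mu/2}$ for $\theta=\delta/2$. An
eigenvalue below $(1-\delta)\mu$ forces the same inequality for
$\theta=-\delta/2$. By Markov's inequality, each of these events has probability
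at most $D\,\ee^{-\delta^{2}\mu/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Property (S.1) is immediate. The procedure makes fewer than $m$ draws, each by a
binary search in the partial sums of the $t_{e}$, which gives the running time.
In proving (S.2) we may assume that $q<m$. Set $\mu=q/T$ and
$\delta=\epsilon/2$, so that $2\ee^{-\delta^{2}\mu/4}\le p/(2n)$.

When the $i$th draw is $e$, let
\[
  X_{i}=\frac{w_{e}}{t_{e}}\,L^{-1/2}b_{e}b_{e}^{T}L^{-1/2},
\]
regarded as an operator on $\mathbf{1}^{\perp}$. It has rank $1$ and trace
$\tau_{e}/t_{e}\le1$. We have $\expec{X_{i}}=I/T$ and
$\sum_{i}X_{i}=\mu L^{-1/2}L_{\Gtil}L^{-1/2}$. Both Laplacians vanish on
constant vectors, so Lemma~\ref{lem:chernoff} shows that with probability at
least $1-p/2$,
\[
  (1-\epsilon/2)L\pleq L_{\Gtil}\pleq(1+\epsilon/2)L .
\]
Since $1-\epsilon/2\ge1/(1+\epsilon)$, the graph $\Gtil$ is then a
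$(1+\epsilon)$-approximation of $G$.

Now fix a vertex $v$. When the $i$th draw is $e$, let $y_{i}=1/(d_{v}t_{e})$ if
$v\in e$, and let $y_{i}=0$ otherwise. Then $y_{i}\in[0,1]$,
$\expec{y_{i}}=1/T$, and the blow-up of $v$ is $\mu^{-1}\sum_{i}y_{i}$. By
Lemma~\ref{lem:chernoff} with $D=1$, this exceeds $2$ with probability at most
$p/(2n)$. A union bound over the vertices finishes the proof.
\end{proof}

\section{Random Shortest Paths}\label{sec:paths}

We now analyze the experiment described in the introduction.

\begin{theorem}[\probe]\label{thm:probe}
Let $G$ be a connected weighted graph with $n\ge2$ vertices, and let
$g=\probe(G)$. Then
\begin{itemize}
\item[(P.1)] $\expec{\sum_{e}g_{e}}\le n$, and
\item[(P.2)] $\expec{\min(1,\,8g_{e}/\tau_{e})}\ge1/(2H_{n})$ for every
  edge $e$.
\end{itemize}
The running time is $O(m\log n)$.
\end{theorem}

\algbox{
$g=\probe(G)$
\begin{enumerate}
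\item For each edge $e$, independently draw a length $\ell_{e}$ uniformly from
  $(0,1/w_{e}]$.
\item Independently of the lengths, draw $k\in\{1,\dots,n\}$ with probability
  $1/(kH_{n})$, and let $S$ consist of the first $k$ vertices in a uniformly
  random ordering of $V$.
\item Use Dijkstra's algorithm to compute $\varphi(v)=\dist(v,S)$ for all $v$,
  under the lengths $\ell$.
\item For each edge $e=(u,v)$, set $g_{e}=w_{e}\,|\varphi(u)-\varphi(v)|$.
\end{enumerate}
}

Property (P.1) holds because a forest has few edges.

\begin{lemma}[Total Score]\label{lem:total}
For every fixed non-empty set $S$, $\expec{\sum_{e}g_{e}}\le n-1$.
\end{lemma}

\begin{proof}
Let $F$ be the shortest-path forest. It suffices to prove that
$\expec{g_{e}}\le\prob{e\in F}$ for every edge $e=(u,v)$.

Condition on all the lengths other than $\ell_{e}$, and let $\varphi_{0}$ denote
distance from $S$ in $G-e$. Name the endpoints so that
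$\varphi_{0}(u)\le\varphi_{0}(v)$. As $G$ is connected, $\varphi_{0}(u)$ is
finite. Let $\Delta=\varphi_{0}(v)-\varphi_{0}(u)\in[0,\infty]$. Restoring $e$
gives $\varphi(u)=\varphi_{0}(u)$ and
$\varphi(v)=\min(\varphi_{0}(v),\varphi_{0}(u)+\ell_{e})$, so
\[
  g_{e}=w_{e}\min(\Delta,\ell_{e})\le\min(w_{e}\Delta,1)=\prob{\ell_{e}<\Delta}.
\]
If $\ell_{e}<\Delta$, then $\varphi(v)<\varphi_{0}(v)$. In that case every
shortest path from $S$ to $v$ uses $e$, and so $e\in F$. Averaging over the
other lengths proves the lemma.
\end{proof}

For (P.2) we need two facts. The first is that the endpoints of an edge of high
resistance are often far apart.

\begin{lemma}[Distance and Resistance]\label{lem:far}
For every edge $e=(u,v)$, $\prob{\dist(u,v)\ge R_{e}/4}\ge1/2$.
\end{lemma}

\begin{proof}
Let $x$ be the vector in~\eqref{eqn:voltage}. For each edge $f$ let
$h_{f}=|b_{f}^{T}x|$, and set
\[
  Z=\sum_{f\in E}\max(0,\,h_{f}-2\ell_{f}).
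\]
Summing along a shortest path $P$ from $u$ to $v$, we find
\[
  R_{e}=x(u)-x(v)\le\sum_{f\in P}h_{f}\le2\dist(u,v)+Z .
\]
The density of $\ell_{f}$ is at most $w_{f}$, so
\[
  \expec{Z}\le\sum_{f}w_{f}\int_{0}^{h_{f}/2}(h_{f}-2s)\,ds
  =\frac14\sum_{f}w_{f}h_{f}^{2}=\frac{x^{T}Lx}{4}=\frac{R_{e}}{4}.
\]
By Markov's inequality, $Z\le R_{e}/2$ with probability at least $1/2$, and then
$\dist(u,v)\ge R_{e}/4$.
\end{proof}

The second fact explains the distribution of $k$.

\begin{lemma}[Isolation]\label{lem:isolate}
For every fixed non-empty $B\subseteq V$, $\prob{|S\cap B|=1}=1/H_{n}$.
\end{lemma}

\begin{proof}
Let $J$ be the position of the first member of $B$ in the random ordering. If
exactly one of the first $k$ positions holds a member of $B$, then by symmetry
each of these positions is equally likely to be the one. The case in which it is
the $k$th is the event $J=k$. Hence
\[
  \prob{|S\cap B|=1}=\sum_{k=1}^{n}\frac{1}{kH_{n}}\cdot k\prob{J=k}
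  =\frac{1}{H_{n}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
The running time is dominated by Dijkstra's algorithm, and (P.1) follows from
Lemma~\ref{lem:total}.

To prove (P.2) for $e=(u,v)$, draw a radius $r$ uniformly from $[0,R_{e}/8)$,
independently of everything else. Say that $r$ \emph{separates} $e$ if exactly
one of $\varphi(u)$ and $\varphi(v)$ is at most $r$. The radii with this
property form an interval of length $g_{e}/w_{e}$, so
\[
  \prob{r\text{ separates }e}\le\expec{\min(1,\,8g_{e}/\tau_{e})}.
\]
For a lower bound, fix $r$ and any lengths for which $\dist(u,v)\ge R_{e}/4$.
The closed balls of radius $r$ around $u$ and $v$ are then disjoint. Let $B$ be
their union. If $|S\cap B|=1$, then $S$ meets one ball and misses the other,
which means that $r$ separates $e$. As $S$ is independent of $r$ and the
lengths, Lemmas~\ref{lem:far} and~\ref{lem:isolate} give
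$\prob{r\text{ separates }e}\ge1/(2H_{n})$.
\end{proof}

\section{Sparsifying Weighted Graphs}\label{sec:main}

It remains to average the scores and sample. The algorithm below is written for
a connected graph. On a disconnected graph, we run it on each component that has
$n_{i}\ge2$ vertices, with $p\,n_{i}/n$ in place of $p$, and return the union of
the outputs. The degree terms in step~3 make every $t_{e}$ positive and control
the blow-up.

\algbox{
$\Gtil=\sparsify(G,\epsilon,p)$
\begin{enumerate}
\item Set $N=\lceil32H_{n}\ln(4n^{2}/p)\rceil$.
\item Let $\bar g$ be the average of the outputs of $N$ independent calls to
  $\probe(G)$. If $\sum_{e}\bar g_{e}>2n$, discard $\bar g$ and repeat this
  step.
\item For each edge $e=(u,v)$, set $t_{e}=32H_{n}\,\bar g_{e}+1/d_{u}+1/d_{v}$.
\item Return $\sample(G,t,\epsilon,p/2)$.
\end{enumerate}
}

\begin{theorem}[\sparsify]\label{thm:main}
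Let $G$ be an undirected graph, not necessarily connected, with $n$ vertices,
$m\ge1$ edges and arbitrary positive weights. Let $\epsilon\in(0,1]$ and
$p\in(0,1/2)$, and let $\Gtil=\sparsify(G,\epsilon,p)$. Then
\begin{itemize}
\item[(M.1)] $\Gtil$ is a reweighted subgraph of $G$ with
  $O(\epsilon^{-2}n\log n\log(n/p))$ edges,
\end{itemize}
and with probability at least $1-p$,
\begin{itemize}
\item[(M.2)] $\Gtil$ is a $(1+\epsilon)$-approximation of $G$, and
\item[(M.3)] no vertex has blow-up greater than $2$.
\end{itemize}
With unit-cost arithmetic and $G$ given as a list of edges, the expected running
time is $O(m\log^{2}n\log(n/p))$.
\end{theorem}

\begin{proof}
Suppose first that $G$ is connected. By (P.1) and Markov's inequality, each
attempt at step~2 is accepted with probability at least $1/2$. The expected
number of calls to \probe\ is thus at most $2N=O(\log n\log(n/p))$, which gives
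the running time. The degree terms in step~3 sum to $n$, so
$\sum_{e}t_{e}\le64nH_{n}+n$, and (M.1) follows from (S.1).

Consider one attempt at step~2 and one edge $e$. Let $y_{1},\dots,y_{N}$ be the
values of $\min(1,8g_{e}/\tau_{e})$ in the $N$ calls. By (P.2), their sum has
expectation
\[
  \mu\ge N/(2H_{n})\ge16\ln(4n^{2}/p).
\]
By Lemma~\ref{lem:chernoff} with $D=1$ and $\delta=1/2$, the sum is at least
$\mu/2$ except with probability at most $2\ee^{-\mu/16}\le p/(2n^{2})$. When it
is,
\[
  \bar g_{e}\ge\frac{\tau_{e}}{8N}\sum_{i}y_{i}\ge\frac{\tau_{e}}{32H_{n}} .
\]
As $m\le n^{2}/2$, the probability that this inequality fails for some edge is
at most $p/4$. The vector used in step~3 is distributed as the result of one
attempt conditioned on acceptance, and this conditioning at most doubles the
probability of failure. So, with probability at least $1-p/2$, the numbers
$t_{e}$ satisfy the hypothesis of (S.2). Given that they do, (M.2) and (M.3)
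hold except with probability at most $p/2$.

If $G$ is disconnected, then $L_{G}$ and $L_{\Gtil}$ are sums over the
components, and the failure probabilities $p_{i}=p\,n_{i}/n$ sum to at most $p$.
Since $n_{i}/p_{i}=n/p$, the bounds on size and time for the components add up
to the stated ones.
\end{proof}

For $n\ge2$ and $p<1/2$ we have $\log(n/p)=O(\log n\log(1/p))$. The running time
is therefore $O(m\log(1/p)\log^{3}n)$, and Theorem~\ref{thm:main} provides all
the guarantees of Theorems~10.5 and~10.7 of~\cite{ST}.

\section{Final Remarks}\label{sec:final}

When the weights vary widely, step~4 of \probe\ may subtract two distances that
are huge compared with their difference. This does not make exact distances
necessary. Suppose that each $\varphi(v)$ is known only up to a factor
$1\pm1/(4m)$. Floating-point numbers with $O(\log n)$ significant bits achieve
this, because a distance is a sum of fewer than $n$ positive lengths. For
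$e=(u,v)$, put
\[
  g'_{e}=\bigl|\min(1,w_{e}\varphi(u))-\min(1,w_{e}\varphi(v))\bigr|\le g_{e}.
\]
By~\eqref{eqn:voltage}, $R_{e}=x^{T}Lx\ge w_{e}R_{e}^{2}$, so the radius $r$ in
the proof of (P.2) is less than $1/w_{e}$. The separating radii below $1/w_{e}$
form an interval of length $g'_{e}/w_{e}$, and so that proof applies to
$g'_{e}$. The approximate distances determine $g'_{e}$ to within $1/(2m)$, and
hence yield a score in $[g'_{e},\,g'_{e}+1/m]$. These scores satisfy (P.2), and
by Lemma~\ref{lem:total} they satisfy (P.1).

Our aim has been a short proof, and longer ones give more. For $p=1/n$, our
bound on the number of edges exceeds that of Spielman and Srivastava~\cite{SS}
by a factor of $\log n$. Batson, Spielman and Srivastava~\cite{BSS} proved that
$O(n/\epsilon^{2})$ edges suffice. Lee and Sun~\cite{LS} and, recently,
Vaughn~\cite{Vaughn} construct sparsifiers of that size in time nearly linear in
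$m$ and polynomial in $1/\epsilon$. The algorithms of~\cite{Koutis,KPPS,BZ} are
parallel, whereas each call to \probe\ is sequential. We do not know whether a
different choice of $S$ could remove the factor $H_{n}$ from (P.2), and with it
the gap between our bound and that of~\cite{SS}.

\end{document}
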